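# The Exact Step-Size Conditions for Online BP Training on Almost Every Training Set

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu, Zhang, and Jing proved that bounded online backpropagation (BP) training converges to a single weight vector if the step sizes $\eta_m$ vary slowly and lie in $\ell^2\setminus\ell^1$, and if the error function has countably many stationary points. The last condition fails once a hidden neuron can be duplicated, and later results that dispense with it require more than square summability. We determine the exact step-size conditions for logistic and tanh networks with one hidden layer, on almost every sufficiently large training set. Suppose that the weights are bounded, $\eta_m\to0$, and $\sum\eta_m=\infty$. Then the network function and the output weights converge, in whatever order the examples are presented. Under random reshuffling all weights converge almost surely, however slowly $\eta_m$ decays. For a fixed order, convergence of all weights is guaranteed if and only if $\sum\eta_m^2<\infty$.**

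***Index Terms*—Backpropagation (BP), generic training sets, online training, random reshuffling, step size, strong convergence.**

## I. Introduction

Online BP training corrects the weights of a feedforward network after each example and passes through the training set in cycles. The order of the examples may be kept fixed, or it may be redrawn in every cycle, which is called random reshuffling. The training is *weakly convergent* if the gradient of the error tends to zero, and *strongly convergent* if the weights tend to one stationary point.

Weak convergence is classical [2]–[5]. Xu, Zhang, and Jing [1, Theorem B] proved strong convergence of bounded runs when $\eta_m\in\ell^2\setminus\ell^1$ and $\eta_m/\eta_{m+1}\to1$, under a hypothesis that amounts to countability of the stationary set. They asked for necessary and sufficient conditions, and for results on other step-size rules. Wu *et al.* [6] relaxed the assumptions but kept a thinness hypothesis on the stationary set. However, the stationary points of a network with a hidden layer come in continua, which are produced by duplicated neurons and by neurons with zero output weight [7], [8].

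The strongest results known to us that allow such continua rest on the Kurdyka–Łojasiewicz inequality. Li, Milzarek, and Qiu [9] introduced this approach for reshuffling methods. In the form given by Qiu *et al.* [10], it yields strong convergence if $\sum\eta_m=\infty$ and

$$\sum_m\eta_m\Big(\sum_{l\ge m}\eta_l^3\Big)^{\mu}<\infty\quad\text{for some }\mu\in(0,1).\tag{1}$$

Extensions to proximal methods are given in [11] and [12]. By the Cauchy–Schwarz inequality, (1) implies $\sum\eta_m^2<\infty$. It excludes $\eta_m=m^{-\alpha}$ with $\alpha\le1/2$, and even the square-summable choice $\eta_m=1/(\sqrt m\log m)$. For general finite sums, nonconvergent examples with slowly decaying steps appear in [12] and, in a nonsmooth mini-batch setting, in [13].

In this paper we use the structure of the network in place of the Kurdyka–Łojasiewicz inequality. For almost every sufficiently large training set, we improve [1, Theorem B] in three ways.

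1) Every hypothesis on the stationary set is removed. Any $\eta_m\in\ell^2\setminus\ell^1$ gives strong convergence, in any order of presentation.

2) No rate of decay is needed for the network function and the output weights to converge. Under random reshuffling none is needed for strong convergence either. For instance, $\eta_m=1/\log\log m$ is allowed.

3) These conditions are necessary. In particular, for a fixed order, strong convergence can fail for every vanishing sequence outside $\ell^2$.

Several ingredients come from earlier work. Sontag [14] showed that for generic data only countably many network functions arise from stationary points. We use his dimension count [14], [15] and the pole argument of [16]. Our weak convergence and Lyapunov arguments follow the dynamical-systems method [17]. A drift of order $\eta^2$ per cycle was studied in [18] and [19], slow motion along minimizers in [20], and the merging of neurons under gradient noise in [21]. Comparing two runs near a saddle is an idea from [22]. The new step is to control this drift over infinite time, for arbitrary step sizes and orders, including passages through degenerate points at which output weights vanish.

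Section II fixes the setting. Section III states the theorems together with the lemmas that lead to them, and Section IV contains the proofs. Section V concludes.

## II. Online BP Training: Setting and Assumptions

The network has $p$ inputs, $n$ hidden neurons, and one output neuron, with activation $g$ throughout. The inputs range over a set $X$. Either $X=\mathbb R^p$, or thresholds are carried by a constant last input, in which case $X=\mathbb R^{p-1}\times\{-1\}$ and $p\ge2$. The weights are $w=(\omega,V)$, where $\omega\in\mathbb R^n$ and $V$ has rows $v_1,\dots,v_n\in\mathbb R^p$. The network function is $g(z(w,\xi))$, where

$$z(w,\xi)=\sum_{i=1}^n\omega_i\,g(v_i\cdot\xi).$$

A training set is a list of examples $d^j=(\xi^j,O^j)\in X\times\mathbb R$, $0\le j<J$. "Almost every" and "null" refer to Lebesgue measure on $(X\times\mathbb R)^J$. The error is $E=\sum_jE_j$, with $E_j(w)=\frac12(O^j-g(z(w,\xi^j)))^2$. A *run* is a sequence $\{w^k\}$ satisfying

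$$w^{mJ+j+1}=w^{mJ+j}-\eta_m\nabla E_{\tau_m(j)}(w^{mJ+j}),\qquad 0\le j<J,\quad m\ge0.\tag{2}$$

Here $\eta_m>0$, and the *order* $\tau_m$ is a permutation of the examples. The *fixed order* $\tau_m(j)=j$ is the case treated in [1]. Under *random reshuffling*, $w^0$ and the $\eta_m$ are deterministic, and the $\tau_m$ are independent and uniform.

Put $\varphi_j(v)=g(v\cdot\xi^j)$ and $\varphi=(\varphi_j)_j$, and define

$$Z(w)=\sum_i\omega_i\varphi(v_i)\in\mathbb R^J,\qquad r_j(w)=\big(g(Z_j(w))-O^j\big)g'(Z_j(w)),\qquad \Psi_w=\sum_jr_j(w)\varphi_j .$$

Then $\nabla E_j=r_j\nabla Z_j$, and

$$\partial E/\partial\omega_i=\Psi_w(v_i),\qquad\nabla_{v_i}E=\omega_i\nabla\Psi_w(v_i).\tag{3}$$

A zero of $\Psi_w$ is *singular* if $\nabla\Psi_w$ vanishes there, and *regular* otherwise. A neuron is *active* if $\omega_i\neq0$. By (3), at a stationary point every $v_i$ is a zero of $\Psi_w$, and the active neurons lie at singular zeros.

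Our assumptions are as follows:

**(H1)** $g(t)=1/(1+e^{-t})$ or $g(t)=\tanh t$, $J\ge2(n+1)(p+1)$, and the training set lies outside the null set $\mathcal N$ of Lemma A1;

**(H2)** the run is bounded;

**(H3)** $\eta_m\to0$ and $\sum_m\eta_m=\infty$.

*Remark 1:* Theorem B of [1] also assumes (H2). It further requires one of three conditions on $E$. Condition (B1) there is countability of the stationary set, (B3) implies (B1), and (B2) as written forces $\nabla E\equiv0$. Now suppose that the network with $n-1$ hidden neurons has a stationary point with an active neuron $(\omega_i,v_i)$. By (3), splitting that neuron into $(t\omega_i,v_i)$ and $((1-t)\omega_i,v_i)$ gives a line of stationary points of $E$ [7]. Analyticity therefore does not give countability, contrary to the argument in [1, Remark 3].

*Remark 2:* The set $\mathcal N$ does not depend on the step sizes, the orders, or the initial weights. A training set drawn from a density avoids it with probability one. Data with exactly binary targets are covered only after an arbitrarily small random perturbation. The results of [9]–[12] need no genericity, so our gain over them lies in the step sizes.

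## III. Main Results

Write $x_m=w^{mJ}$, with components $\omega_i(m)$ and $v_i(m)$, and set

$$s_m=\sum_{l<m}\eta_l^2,\qquad e_m=\|\nabla E(x_m)\|+\eta_m .$$

A *window* is an interval of integers $[m,m']$ with $s_{m'}-s_m\le2$. Estimates along a run are meant for large $m$, and their constants may depend on the run.

### A. Weak Convergence and Convergence of the Network

We first describe the stationary points for generic data. Let $[E_j,E_k]=\nabla^2E_j\nabla E_k-\nabla^2E_k\nabla E_j$. Let $P$ be the orthogonal projection onto the span of the eigenvectors of $\nabla^2E(\bar w)$ with negative eigenvalues. We call $\bar w$ *order-sensitive* if $P[E_j,E_k](\bar w)\ne0$ for some $j,k$.

*Lemma A1:* Let $g$ and $J$ be as in (H1). Every training set outside a null set $\mathcal N$ has the following properties, in which $\bar w$ is any stationary point.

- **(R0)** For every $w$ and every $v\ne0$, there is a $j$ with $r_j(w)\varphi_j(v)\ne0$.
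- **(R1)** There is a $C$ such that $\|Z(w)-Z(\bar w)\|\le C\|\nabla E(w)\|$ for all $w$ near $\bar w$.
- **(R2)** $\nabla^2\Psi_{\bar w}$ is invertible at every singular zero of $\Psi_{\bar w}$.
- **(R3)** If some $\bar v_i\ne0$ is a regular zero of $\Psi_{\bar w}$, then $\bar w$ is order-sensitive.

*Lemma A2:* Under (H1)–(H3):

i) $E(x_m)$ converges and $e_m\to0$;

ii) $\sum_{l=m}^{m'-1}\eta_le_l^2\to0$ as $m\to\infty$, uniformly over windows $[m,m']$;

iii) there is a $Z^*\in\mathbb R^J$ such that $\|Z(x_m)-Z^*\|=O(e_m)$.

Let $r_j^*=\lim r_j(x_m)$, and write $k\prec j$ if example $k$ precedes example $j$ in cycle $m$. Define

$$\psi_j=r_j^*\varphi_j,\qquad\Psi=\sum_j\psi_j,\qquad\kappa=\tfrac12\sum_j\|\nabla\psi_j\|^2,\qquad Y_m=\sum_{k\prec j}\psi_k\nabla\psi_j .$$

Thus $\Psi=\Psi_{\bar w}$ for every limit point $\bar w$ of the run. Fix a closed ball $K$ that contains all the $v_i^k$, and let $S$ be the set of singular zeros of $\Psi$ in $K$. By (R2), $S$ is finite. Moreover, $\kappa>0$ on $S$, because $g'>0$ and $\nabla^2\Psi\ne0$ requires some $r_j^*\xi^j\neq0$. We use the convention $\operatorname{dist}(v,\emptyset)=1$.

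A *configuration* consists of a set $I\subset\{1,\dots,n\}$ and points $c_i\in S$, $i\in I$. There are finitely many configurations. Each one determines three linear maps on $\mathbb R^I$:

$$\Phi y=\sum_{i\in I}y_i\varphi(c_i),\qquad \Pi=\text{orthogonal projection onto }\ker\Phi,\qquad\Lambda=\operatorname{diag}(\kappa(c_i)).$$

The next lemma describes one cycle. The leading term in (4) is dissipative and does not depend on the order.

*Lemma A3:* Assume (H1)–(H3).

i) $|\Psi(v_i(m))|+|\omega_i(m)|\operatorname{dist}(v_i(m),S)=O(e_m)$ for every $i$.

ii) Fix $\delta>0$. Suppose that $|\omega_i(m)|\ge\delta$ for $i\in I$, and let $c_i\in S$ be nearest to $v_i(m)$. Then

$$\Pi\big(\omega_I(m+1)-\omega_I(m)\big)=-\eta_m^2\,\Pi\Lambda\,\omega_I(m)+O_\delta(\eta_me_m^2).\tag{4}$$

iii) Near a regular zero $\bar v$ of $\Psi$ there are smooth coordinates $(\Psi,\pi)\in\mathbb R\times\mathbb R^{p-1}$ with $\ker D\pi=\mathbb R\nabla\Psi$. If $v=v_i(m)$ lies in a sufficiently small ball around $\bar v$, then

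$$\pi(v_i(m+1))-\pi(v)=\eta_m^2\,D\pi(v)Y_m(v)+O(\eta_me_m^2).\tag{5}$$

It follows that the weights eventually move only on the time scale $s_m$.

*Lemma A4:* Under (H1)–(H3) there is a constant $L$ such that, for every $\delta>0$ and all sufficiently late windows $[m,m']$,

$$\|\omega(m')-\omega(m)\|\le L(s_{m'}-s_m+\delta).$$

*Lemma A5:* Assume (H1)–(H3). If $m_\nu\le m_\nu'$, $m_\nu\to\infty$, and $s_{m'_\nu}-s_{m_\nu}\to0$, then $x_{m'_\nu}-x_{m_\nu}\to0$.

***Theorem A:*** Assume (H1)–(H3), with arbitrary orders. Then:

i) $\nabla E(w^k)\to0$;

ii) $\omega^k$ converges to some $\omega^*$, and $v_i^k$ converges for each $i$ with $\omega_i^*\ne0$;

iii) the network function converges uniformly on bounded sets of inputs;

iv) if $\sum\eta_m^2=\infty$, then neurons with $\omega_i^*\neq0$ that have the same limiting input weights also have the same limiting output weight.

### B. Strong Convergence

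Theorem A leaves only the input weights of neurons with $\omega_i^*=0$ undecided. Under random reshuffling such a neuron cannot remain near a regular zero of $\Psi$. For $\sigma>0$, let $m(\sigma)$ be the first index with $s_{m(\sigma)}\ge s_m+\sigma$.

*Lemma B1:* Consider random reshuffling with $\eta_m\to0$ and $\sum\eta_m^2=\infty$. Each order-sensitive point is the center of a closed ball $U$ such that, for every $\sigma>0$ and all large $m$,

$$\Pr\big(x_m,\dots,x_{m(\sigma)}\in U\ \big|\ \tau_0,\dots,\tau_{m-1}\big)\le1-1/J!\,.$$

***Theorem B:*** Assume (H1) and (H3).

i) If $\sum\eta_m^2<\infty$, then every bounded run is strongly convergent, whatever the orders.

ii) Under random reshuffling, with no further condition on $\eta_m$, the run is almost surely either unbounded or strongly convergent.

*Remark 3:* The proofs of Theorems A and B apply to any $C^\infty$ activation with $g'>0$ and any training set that satisfies (R1)–(R3). Also, the proof of Lemma A2 i) needs only locally Lipschitz gradients and a set of stationary values with empty interior. Since a connected countable limit set is a point, it shows that [1, Theorem B] itself remains true with (H3) as its only step-size condition.

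### C. Necessity of the Conditions

For a fixed order, the field $Y_m$ in (5) need not be a gradient. It can keep a neuron with vanishing output weight in motion forever.

*Lemma C1:* Let $p\ge2$, and let $g$ be logistic or tanh. There is a $J_0$, independent of $n$, such that for each $J\ge J_0$ there exist a closed ball $B\subset\mathbb R^p$ and a nonempty open set $\mathcal U$ of training sets, with targets in the range of $g$, having the following property. For a training set in $\mathcal U$, put

$$\psi_j=(g(0)-O^j)g'(0)\varphi_j,\qquad \Psi=\sum_j\psi_j,\qquad Y=\sum_{k<j}\psi_k\nabla\psi_j .$$

Then $\Psi$ changes sign in $B$ and has no zero on $\partial B$, and $\nabla\Psi$ and $Y$ are linearly independent at every zero of $\Psi$ in $B$.

***Theorem C:*** Assume (H1).

i) If $\eta_m\not\to0$, then no run converges, except possibly runs with $V^k\to0$ when $g=\tanh$.

ii) If $\sum\eta_m<\infty$, then for any orders some run converges to a nonstationary point. Under random reshuffling this has positive probability for a suitable $w^0$.

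iii) Let $p\ge2$ and $J\ge J_0$, and let the training set lie in $\mathcal U\setminus\mathcal N$. For every sequence $\eta_m\to0$ with $\sum\eta_m^2=\infty$, there is a bounded run in the fixed order that does not converge.

Theorems B and C together give the following answer to the question raised in [1].

***Corollary:*** Let $g$ be logistic or tanh, $p\ge2$, $J\ge\max\{J_0,2(n+1)(p+1)\}$, and $\eta_m\to0$. Consider the assertion that, for almost every training set and every $w^0$, a bounded run is strongly convergent. For the fixed order it holds if and only if $\eta_m\in\ell^2\setminus\ell^1$. For random reshuffling it holds almost surely if and only if $\eta_m\notin\ell^1$.

## IV. Proofs of Results

Call $v\in\mathbb R^p$ *flat* if $v\cdot\xi$ is constant on $X$. Both activations satisfy $g(-t)=2g(0)-g(t)$, so $\nabla\Psi_w$ is even. We begin with two facts, which are variants of results in [16] and in [14], [15], respectively.

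**(F1)** *Let $c_1,\dots,c_h$ be nonflat and distinct up to sign. If a finite sum $Q_0(\xi)+\sum_{l,a}Q_{la}(\xi)g^{(a)}(c_l\cdot\xi)$ with polynomial coefficients vanishes on $X$, then every coefficient vanishes on $X$.*

Suppose that some $Q_{la}$ does not vanish on $X$. Restrict the identity to a generic line in $X$. On this line $Q_{la}\not\equiv0$ and $c_l\cdot\xi=\alpha_lt+\beta_l$, where all $\alpha_l\ne0$ and the $|\beta_l|$ are distinct. The identity extends to complex $t$. The poles of $g$ are simple and lie at the odd multiples of $\mathrm i\gamma$, where $\gamma=\pi$ or $\pi/2$.

Among the indices that carry a nonzero coefficient, choose $l$ with $|\alpha_l|$ largest. For an odd prime $q$, let $t_q=(\mathrm iq\gamma-\beta_l)/\alpha_l$. If $t_q$ is also a pole for another such index $l'$, then $\rho=\alpha_{l'}/\alpha_l$ satisfies $\beta_{l'}=\rho\beta_l$ and $q\rho\in\mathbb Z$. The first relation excludes $|\rho|=1$, so $0<|\rho|<1$, and the second then holds for at most one prime. Hence, for infinitely many $q$, only terms with index $l$ are singular at $t_q$. The nonzero coefficient $Q_{la}$ with the largest $a$ must vanish at all these points, which is impossible. So all $Q_{la}$ vanish, and then so does $Q_0$.

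**(F2)** *Let $f(\theta,d)$ be analytic on $\mathbb R^a\times(X\times\mathbb R)$, with $a<J$. For almost every training set and all $\theta$, if $f(\theta,d^j)=0$ for every $j$, then $f(\theta,\cdot)\equiv0$.*

Suppose that $f(\theta,\cdot)\not\equiv0$ vanishes at every $d^j$. For each $j$, some derivative $\partial_d^{\alpha_j}f$ vanishes at $(\theta,d^j)$ while its gradient in $d$ does not. For fixed multi-indices $\alpha_j$, these conditions define a submanifold of codimension $J>a$ in the space of $(\theta,d^0,\dots,d^{J-1})$. Its projection to the space of training sets is null, and there are countably many choices of the multi-indices.

### Proof of Lemma A1

Write $r(w,d)=(g(z(w,\xi))-O)g'(z(w,\xi))$. Property (R0) is (F2) applied to $r(w,d)g(v\cdot\xi)$, with parameters $(w,v)$.

*Step 1: Reduced systems.* Let $0\le h\le n$. Let $\theta$ consist of real numbers $a_1,\dots,a_h$, nonflat vectors $c_1,\dots,c_h$ that are distinct up to sign, and optionally a real number $b$. If $b$ is absent, read $b=0$. Put

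$$z_\theta(\xi)=b+\sum_la_lg(c_l\cdot\xi),\qquad r_\theta(d)=(g(z_\theta(\xi))-O)g'(z_\theta(\xi)).$$

Let $T(\xi)$ list the functions $g(c_l\cdot\xi)$, the components of $g'(c_l\cdot\xi)\xi$, and, if $b$ is present, the function $1$. The system

$$\sum_jr_\theta(d^j)\,T(\xi^j)=0\tag{6}$$

has as many equations as unknowns. Each of the following four enlargements has one more equation than unknowns:

- (E1) append the coordinate function $\xi_1$ to $T$;
- (E2) if $b$ is absent, append the function $1$;
- (E3) add a nonflat unknown $c\ne\pm c_1,\dots,\pm c_h$, and append $g(c\cdot\xi)$ and $g'(c\cdot\xi)\xi$;
- (E4) add an unknown unit vector $u$, and append $g''(c_l\cdot\xi)(u\cdot\xi)\xi$ for one $l$.

In each of these finitely many systems, the components of $T$ are linearly independent on $X$ by (F1). The family $\lambda\cdot T(\xi)$ has at most $(n+1)(2p+1)+1<J$ parameters. By (F2), for almost all inputs, the vectors $T(\xi^j)$ span the whole space at every admissible value of the unknowns.

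The derivative of the left side of (6) in $O^j$ is $-g'(z_\theta(\xi^j))T(\xi^j)$. So the left side is a submersion as a function of the unknowns and the targets together. By the parametric form of Sard's theorem, for almost all targets, zero is a regular value of it as a function of the unknowns. The exceptional training sets form a $\sigma$-compact set, so Fubini's theorem applies. Thus, for almost every training set, all solutions of (6) have an invertible Jacobian, and (E1)–(E4) have no solutions.

*Step 2: Property (R2).* Let $\bar w$ be stationary, and write $\Psi=\Psi_{\bar w}$ and $r_j=r_j(\bar w)$. From the nonflat $\bar v_i$ of the active neurons, choose representatives $c_1,\dots,c_h$ up to sign. Declare $b$ present if either

- (a) some active neuron is flat and has $g(\bar v_i\cdot\xi)\ne0$, or
- (b) $g(0)\ne0$ and some active neuron lies at a point $-c_l$.

Then $z(\bar w,\cdot)=z_{\bar\theta}$ for some $\bar\theta$. In both cases $\sum_jr_j=0$. In case (a) this follows from $\Psi(\bar v_i)=0$, and in case (b) from

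$$\Psi(v)+\Psi(-v)=2g(0)\textstyle\sum_jr_j.\tag{7}$$

Hence $\bar\theta$ solves (6).

A flat singular zero of $\Psi$ would give $\sum_jr_j\xi^j=0$ and so solve (E1). There is therefore none, and case (a) does not occur. By (E3), every singular zero is one of the $\pm c_l$. By (E4) and the oddness of $\nabla^2\Psi$, the Hessian is invertible there. This proves (R2). By (E2) and (7), if $b$ is absent and $g(0)\ne0$, then no $-c_l$ is a zero of $\Psi$.

*Step 3: Property (R1).* Let $w$ be near $\bar w$, and put $\varepsilon=\|\nabla E(w)\|$. By (R2), $\Psi_w$ has a critical point $c_l(w)$ near $c_l$ that depends continuously on $w$, and

$$\|v\mp c_l(w)\|\le C\|\nabla\Psi_w(v)\|\quad\text{for }v\text{ near }\pm c_l.$$

By (3), $|\omega_i|\,\|v_i\mp c_l(w)\|=O(\varepsilon)$ if $\bar v_i=\pm c_l$, and $\omega_i=O(\varepsilon)$ if $\bar v_i$ is a regular zero. Move the neurons of the first kind to $\pm c_l(w)$, and delete those of the second kind. This changes $Z(w)$ by $O(\varepsilon)$. By the last sentence of Step 2, the resulting network is $z_{\theta(w)}$ with $\theta(w)$ of the same type as $\bar\theta$. Moreover, $\theta(w)\to\bar\theta$ as $w\to\bar w$.

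We have $\nabla\Psi_w(c_l(w))=0$. A neuron that is active at $\bar w$ and has $\bar v_i=\pm c_l$ gives $\Psi_w(\pm c_l(w))=\Psi_w(v_i)+O(\varepsilon)=O(\varepsilon)$. So $\Psi_w(c_l(w))=O(\varepsilon)$ for all $l$. In case (b), identity (7) for $\Psi_w$ also gives $\sum_jr_j(w)=O(\varepsilon)$. Since $r_{\theta(w)}(d^j)=r_j(w)+O(\varepsilon)$, the left side of (6) at $\theta(w)$ is $O(\varepsilon)$. The Jacobian at $\bar\theta$ is invertible, so $\theta(w)-\bar\theta=O(\varepsilon)$. This proves (R1).

*Step 4: Property (R3).* Let $I_0$ be the set of neurons that lie at regular zeros. For these, $\bar\omega_i=0$. By the hypothesis and (R0), there are $i_0\in I_0$ and $k$ with $r_k\varphi_k(\bar v_{i_0})\ne0$. Suppose that $\bar w$ is not order-sensitive. Let $u$ be any eigenvector of $H=\nabla^2E(\bar w)$ with a negative eigenvalue. Then $u\cdot[E_j,E_k](\bar w)=0$ for all $j$.

Let $E_d$ denote the error on an arbitrary example $d$. Apply (F2) to $u\cdot[E_d,E_{d'}](w)$, whose parameters $(w,u,d')$ number at most $(2n+1)(p+1)<J$. We obtain $u\cdot[E_d,E_k](\bar w)=0$ for every $d$. For $O=g(z(\bar w,\xi))$ this reads

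$$g'(z(\bar w,\xi))^2\,\big(u\cdot\nabla z(\bar w,\xi)\big)\,\big(\nabla z(\bar w,\xi)\cdot\nabla E_k(\bar w)\big)=0,\qquad\xi\in X.$$

The last factor is nonzero at $\xi^k$. By analyticity,

$$u\cdot\nabla z(\bar w,\xi)=\sum_iu_{\omega_i}g(\bar v_i\cdot\xi)+\sum_i\bar\omega_ig'(\bar v_i\cdot\xi)\,u_{v_i}\cdot\xi\equiv0.$$

Active neurons are nonflat, so the first sum vanishes identically by (F1).

On vectors orthogonal to all the $\nabla Z_j(\bar w)$, the matrix $H$ acts on each neuron separately:

$$(u_{\omega_i},u_{v_i})\mapsto\big(\nabla\Psi(\bar v_i)\cdot u_{v_i},\ \ u_{\omega_i}\nabla\Psi(\bar v_i)+\bar\omega_i\nabla^2\Psi(\bar v_i)u_{v_i}\big).\tag{8}$$

The eigenvalue of $u$ is nonzero, so $u_{\omega_i}=0$ for $i\notin I_0$.

Define vectors $y$ and $y'$ by

$$y_{\omega_i}=\varphi_k(\bar v_i),\qquad y'_{v_i}=\varphi_k(\bar v_i)\,\nabla\Psi(\bar v_i)/\|\nabla\Psi(\bar v_i)\|^2\qquad(i\in I_0),$$

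with all other components zero. Then $y\ne0$. We have shown that $u\cdot y=0$ for every such $u$, so $Py=0$. The vector $y'$ is orthogonal to all the $\nabla Z_j(\bar w)$, and (8) gives $Hy'=y$. Hence $Py'=0$. But $H$ is positive semidefinite on $\ker P$, and $y'\cdot Hy'=y'\cdot y=0$. This forces $Hy'=0$, a contradiction. ∎

### Proof of Lemma A2

By (H2), $x_{m+1}=x_m-\eta_m\nabla E(x_m)+O(\eta_m^2)$. Taylor's formula and Young's inequality give

$$E(x_{m+1})\le E(x_m)-\tfrac12\eta_m\|\nabla E(x_m)\|^2+C\eta_m^3.\tag{9}$$

Suppose that $E(x_m)$ does not converge. By Sard's theorem it crosses some regular value $c$ upward infinitely often. Its increments tend to zero, and $\|\nabla E(x_m)\|$ is bounded away from zero when $E(x_m)$ is near $c$. So (9) forbids late upward crossings, a contradiction.

Suppose next that $\|\nabla E(x_m)\|\ge2\varepsilon$ infinitely often. The gradient changes by $O(\eta_l)$ in cycle $l$. After each such $m$, its norm therefore stays at least $\varepsilon$ over cycles whose step sizes add up to at least a fixed $t>0$. By (9), $E$ falls by at least $t\varepsilon^2/4$ over these cycles, contradicting its convergence. This proves i).

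By (9), $\eta_le_l^2\le4(E(x_l)-E(x_{l+1}))+C'\eta_l^3$. Summing over a window gives ii).

The limit set of $\{x_m\}$ is compact and consists of stationary points. It is connected because $x_{m+1}-x_m\to0$. By (R1), $Z$ is locally constant on it, and hence equal to a constant $Z^*$. Covering it by finitely many of the neighborhoods in (R1) gives iii). ∎

### Proof of Lemma A3

We omit the index $m$. By Lemma A2 iii) and (3),

$$|\Psi(v_i)|+|\omega_i|\,\|\nabla\Psi(v_i)\|=O(e).$$

By (R2) and compactness, $\operatorname{dist}(v,S)\le C(|\Psi(v)|+\|\nabla\Psi(v)\|)$ on $K$. This gives i).

Let $\tilde r_j$ be the value of $r_j$ at the moment when example $j$ is presented in the cycle. Then $\tilde r=r^*+O(e)$. At that moment neuron $i$ has weights

$$\omega_i-\eta\sum_{k:\,k\prec j}\tilde r_k\varphi_k(v_i)+O(\eta^2),\qquad v_i-\eta\omega_i\sum_{k:\,k\prec j}\tilde r_k\nabla\varphi_k(v_i)+O(\eta^2).$$

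Substitute these into (2), and replace $\tilde r$ by $r^*$ in the second-order terms. The changes over the whole cycle are

$$\Delta\omega_i=-\eta\,\tilde r\cdot\varphi(v_i)+\eta^2\omega_i\sum_{k\prec j}\nabla\psi_j(v_i)\cdot\nabla\psi_k(v_i)+O(\eta^2e),\tag{10}$$

$$\Delta v_i=-\eta\omega_i\sum_j\tilde r_j\nabla\varphi_j(v_i)+\eta^2Y_m(v_i)+O(\eta^2\omega_i^2+\eta^2e).\tag{11}$$

For every order, the double sum in (10) equals $\frac12\|\nabla\Psi(v_i)\|^2-\kappa(v_i)$. In the situation of ii), $v_i-c_i=O_\delta(e)$, so this sum is $-\kappa(c_i)+O_\delta(e)$. For a unit vector $y\in\ker\Phi$,

$$\sum_{i\in I}y_i\,\tilde r\cdot\varphi(v_i)=\sum_{i\in I}y_i\Big[(\tilde r-r^*)\cdot(\varphi(v_i)-\varphi(c_i))+\Psi(v_i)-\Psi(c_i)\Big]=O_\delta(e^2),$$

because $\nabla\Psi(c_i)=0$. Since $\eta\le e$, (4) follows.

For iii), straighten the vector field $\nabla\Psi$ near $\bar v$, and let $\pi$ consist of the $p-1$ coordinates that are constant along it. Near $\bar v$ we have $\omega_i=O(e)$. So (11) becomes

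$$\Delta v_i=-\eta\omega_i\nabla\Psi(v_i)+\eta^2Y_m(v_i)+O(\eta e^2).$$

In particular $\Delta v_i=O(\eta e)$. Taylor's formula for $\pi$, together with $D\pi\nabla\Psi=0$, gives (5). ∎

### Proof of Lemma A4

Put $\sigma=s_{m'}-s_m$ and $\rho_q=A^q(\sigma+\delta)$ for $0\le q\le n+1$, where $A\ge2$ is chosen below. Let

$$N_q=\max_{m\le l\le m'}\#\{i:|\omega_i(l)|>\rho_q\}.$$

Since $n\ge N_0\ge\dots\ge N_{n+1}\ge0$, there is a $q\le n$ with $N_q=N_{q+1}$. Choose $l_0$ in the window such that $I=\{i:|\omega_i(l_0)|>\rho_{q+1}\}$ has $N_q$ elements. Let $W$ be the largest subinterval of the window that contains $l_0$ and on which $|\omega_i|>\rho_q$ for all $i\in I$. By the definition of $N_q$, we have $|\omega_i|\le\rho_q$ on $W$ for all $i\notin I$.

Let $m$ be large, depending on $\delta$. By Lemma A3 i), and because the increments tend to zero, the nearest points $c_i\in S$, $i\in I$, stay fixed on $W$. Lemmas A2 iii) and A3 i) give

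$$\|\Phi\omega_I(l)-Z^*\|\le C(\rho_q+e_l)\le2C\rho_q,\qquad l\in W.$$

Summing (4) and using Lemma A2 ii) gives

$$\|\Pi(\omega_I(l)-\omega_I(l_0))\|\le C\sigma+\delta,\qquad l\in W.$$

For all of the finitely many configurations, $\|y\|\le C(\|\Phi y\|+\|\Pi y\|)$. Hence $\|\omega(l)-\omega(l_0)\|\le C_1\rho_q$ on $W$, where $C_1$ is independent of $A$ and $\delta$.

Take $A=C_1+2$. Then $|\omega_i|>2\rho_q$ on $W$ for $i\in I$. One cycle changes $\omega$ by less than $\delta\le\rho_q$, so $W$ is the whole window. The lemma follows with $L=2C_1A^n$. ∎

### Proof of Lemma A5

Lemma A4 settles the output weights. Suppose that, along a subsequence, $v_i(m_\nu)\to u$ and $\|v_i(m'_\nu)-u\|\ge\varepsilon>0$. Choose $t\in(0,\varepsilon/2)$ such that the sphere $\|v-u\|=t$ misses $S$. Let $l_\nu\ge m_\nu$ be the first index with $\|v_i(l_\nu)-u\|\ge t$. Along a further subsequence, $v_i(l_\nu)$ tends to a point $\bar v$ of this sphere. By Lemma A3 i), $\bar v$ is a zero of $\Psi$, and it is regular since $\bar v\notin S$.

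Take a closed ball around $\bar v$, of radius less than $\varepsilon/2$, on which (5) holds. After $l_\nu$, the neuron first leaves this ball at an index $l'_\nu\le m'_\nu$. By (5) and Lemma A2 ii), $\pi(v_i(l'_\nu))-\pi(v_i(l_\nu))\to0$. Also $\Psi(v_i(l'_\nu))\to0$. Since $(\Psi,\pi)$ are coordinates, $v_i(l'_\nu)\to\bar v$, a contradiction. ∎

### Proof of Theorem A

The iterates within cycle $m$ differ from $x_m$ by $O(\eta_m)$, so it suffices to treat $x_m$. Part i) is Lemma A2 i). If $\sum\eta_m^2<\infty$, then $\{x_m\}$ is a Cauchy sequence by Lemma A5, and the theorem follows. Assume from now on that $\sum\eta_m^2=\infty$.

Let $x(s)$ be the piecewise linear path with $x(s_m)=x_m$. It is bounded and, by Lemma A5, uniformly continuous. So each sequence $t_\nu\to\infty$ has a subsequence along which $x(t_\nu+\cdot)$ converges uniformly on $[0,1]$. We call the limit $\bar w(s)=(\bar\omega(s),\bar V(s))$ a *limit path*. Along a limit path, $Z\equiv Z^*$, and $\bar\omega$ is Lipschitz by Lemma A4. By Lemma A3 i), $\bar v_i$ is a constant element of $S$ on any interval on which $\bar\omega_i\neq0$.

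For almost every $s$, the derivative $\bar\omega'(s)$ exists, and $\bar\omega_i'(s)=0$ whenever $\bar\omega_i(s)=0$. Fix such an $s$. Take the configuration with $I=\{i:\bar\omega_i(s)\ne0\}$ and $c_i=\bar v_i(s)$. Summing (4) near $s$ and passing to the limit by Lemma A2 ii) gives $\Pi\bar\omega_I'=-\Pi\Lambda\bar\omega_I$. Differentiating $Z\equiv Z^*$ gives $\Phi\bar\omega_I'=0$, because the neurons outside $I$ contribute $o(|s'-s|)$ at time $s'$. Therefore

$$\bar\omega_I'(s)=-\Pi\Lambda\,\bar\omega_I(s).$$

Let $F(w)=\sum_i\kappa(v_i)\omega_i^2$. The function $F(\bar w(s))$ is Lipschitz, since between any two times either $\kappa(\bar v_i)$ is constant or $\bar\omega_i$ has a zero. Almost everywhere,

$$\frac{d}{ds}F(\bar w(s))=-2\|\Pi\Lambda\bar\omega_I(s)\|^2=-2\|\bar\omega'(s)\|^2.$$

So $F$ does not increase along limit paths. If it is constant along one, then $\bar\omega$ is constant, vanishes outside $I$, and satisfies

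$$\Phi\bar\omega_I=Z^*,\qquad\Pi\Lambda\bar\omega_I=0\tag{12}$$

for some configuration. Since $\Lambda$ is positive definite, (12) has at most one solution for each configuration. Hence the limit paths with constant $F$ yield only finitely many values of $\bar\omega$ and of $F$.

Suppose that $\liminf F(x(s))<c<c'<\limsup F(x(s))$. We may assume that $c$ is not one of these finitely many values. There are intervals $[t_\nu,t'_\nu]$, with $t_\nu\to\infty$, on which $F(x(s))$ goes from $c$ to $c'$ without falling below $c$. Extract a limit path from the $t_\nu$. Along it $F\le c$, so $t'_\nu>t_\nu+1$ eventually, and then also $F\ge c$. Thus $F\equiv c$ on this path, a contradiction.

Hence $F(x(s))$ converges, and $F$ is constant along every limit path. The limit set of $\omega(m)$ is then finite and connected, so $\omega(m)\to\omega^*$. If $\omega_i^*\ne0$, the limit set of $v_i(m)$ is a connected subset of $S$, and so a point. This proves ii), and iii) follows because $g$ is bounded on bounded sets. Finally, if $c_i=c_{i'}$, then the difference of the two corresponding coordinate vectors lies in $\ker\Phi$, and (12) gives iv). ∎

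### Proof of Lemma B1

Let $P[E_j,E_k](\bar w)\ne0$, and put $H=\nabla^2E(\bar w)$ and $Q=\mathrm{Id}-P$. Let $\mu>0$ be the smallest modulus of a negative eigenvalue of $H$. On bounded sets, one cycle is the map

$$x\mapsto x-\eta\nabla E(x)+\eta^2\sum_{k'\prec j'}\nabla^2E_{j'}(x)\nabla E_{k'}(x)+O(\eta^3),$$

and its Jacobian is $\mathrm{Id}-\eta\nabla^2E(x)+O(\eta^2)$.

Fix two orders that begin with $k,j$ and with $j,k$, respectively, and agree afterward. Consider two runs that use these orders in a cycle $l\in[m,m(\sigma))$ and share all their other orders. Suppose that both stay in $U$ from index $m$ to index $m(\sigma)$. After cycle $l$ their difference is $\Delta=\eta_l^2[E_j,E_k](x_l)+O(\eta_l^3)$. So for small $U$ and large $m$,

$$\|P\Delta\|\ge a\eta_l^2,\qquad\|Q\Delta\|\le M\|P\Delta\|,$$

with constants $a>0$ and $M\ge1$ that remain valid when $U$ shrinks.

Shrink $U$ so that each later cycle maps $\Delta$ to $\Delta^+=(\mathrm{Id}-\eta H)\Delta+R$, with $\|R\|\le\mu\eta\|\Delta\|/(2+2M)$. By induction over the cycles,

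$$\|P\Delta^+\|\ge(1+\tfrac12\mu\eta)\|P\Delta\|,\qquad\|Q\Delta^+\|\le(M+\tfrac12\mu\eta)\|P\Delta\|\le M\|P\Delta^+\|.$$

With $T_l=\sum_{l<l'<m(\sigma)}\eta_{l'}$, it follows that

$$a\eta_l^2\exp(\mu T_l/4)\le\operatorname{diam}U.\tag{13}$$

Inequality (13) involves no random quantity. Put $\bar\eta=\sup_{l\ge m}\eta_l$. If (13) held for all $l\in[m,m(\sigma))$, then

$$\sigma\le\sum_l\eta_l^2\le C\bar\eta^{1/2}\sum_l\eta_l\exp(-\mu T_l/16)\le C'\bar\eta^{1/2},$$

where the last sum is bounded by comparison with $\int_0^\infty \exp(-\mu t/16)\,dt$. This is false for large $m$. So (13) fails for some deterministic $l$. Given all the orders except $\tau_l$, at least one of the $J!$ values of $\tau_l$ therefore produces a run that does not stay in $U$. ∎

### Proof of Theorem B

If $\sum\eta_m^2<\infty$, then a bounded run is Cauchy by Lemma A5, and its limit is stationary by Lemma A2. This proves i). For ii) we may assume that $\sum\eta_m^2=\infty$.

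Cover the order-sensitive points by countably many open balls $U'$, each concentric with a ball $U$ from Lemma B1 and of half its radius. Fix such a pair and positive integers $q,m_0$. Let $\mathcal A$ be the event that, for all $m\ge m_0$,

$$x_m\in U'\quad\Longrightarrow\quad x_m,\dots,x_{m(1/q)}\in U.$$

For large $m$ with $x_m\in U'$, Lemma B1 gives $\Pr(\mathcal A\mid\tau_0,\dots,\tau_{m-1})\le1-1/J!$. By Lévy's zero–one law, these conditional probabilities tend to $1$ almost surely on $\mathcal A$. Hence, almost surely on $\mathcal A$, the sequence $x_m$ visits $U'$ only finitely often.

By Lemma A5, every bounded run belongs to $\mathcal A$ for some $q$ and $m_0$. So, almost surely, a bounded run has no order-sensitive limit point. By (R3), the limit set of each $v_i(m)$ then lies in the finite set $S\cup\{0\}$. Being connected, it is a point. Together with Theorem A, this proves ii). ∎

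### Proof of Lemma C1

Let $\mathcal G$ be the linear span of the functions $v\mapsto g(v\cdot\xi)$, $\xi\in X$. Fix a nonflat $c$. The derivatives in $v$ at $c$ of order at most four are $g^{(|\alpha|)}(c\cdot\xi)\xi^\alpha$, $|\alpha|\le4$. They are linearly independent functions of $\xi$, by (F1) and because no nonzero homogeneous polynomial vanishes on $X$. Hence, for each $|\alpha|\le4$, $\mathcal G$ contains a function $(v-c)^\alpha+O(\|v-c\|^5)$.

Use the variable $y=(v-c)/\varepsilon$, and let $B=\{\|y\|\le3\}$. As $\varepsilon\to0$, elements of $\mathcal G$ approximate any given polynomial in $y$ of degree at most four in $C^1(B)$. We take gradients in $y$, which does not affect the property to be proved. Choose $f_1,f_2,f_3\in\mathcal G$ close to

$$y_1,\qquad y_2,\qquad\Psi_0=(y_1^2+y_2^2-2)^2+\sum_{a\ge3}y_a^2-1.$$

The function $\Psi_0$ changes sign. At its zeros, $\|y\|\le2$ and $\nabla\Psi_0\ne0$, and the field $y_1\nabla y_2-y_2\nabla y_1$ is nonzero and orthogonal to $\nabla\Psi_0$.

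Build the list $\psi_0,\psi_1,\dots$ from five consecutive blocks, whose sums are $f_1,f_2,-f_1,-f_2,f_3$. For a block with sum $f=\sum_qa_qg(v\cdot\xi_{(q)})$, write down the list of terms $a_qg(v\cdot\xi_{(q)})/M$, and repeat it $M$ times. If the earlier blocks add up to $f_0$, this block contributes

$$\sum_{t=0}^{M-1}\Big[\Big(f_0+\frac tMf\Big)\frac{\nabla f}M+O(M^{-2})\Big]=\Big(f_0+\frac f2\Big)\nabla f+O(M^{-1})$$

to $Y$. Adding the five contributions gives

$$\Psi=f_3,\qquad Y=f_1\nabla f_2-f_2\nabla f_1+\tfrac12f_3\nabla f_3+O(M^{-1}).$$

By compactness, the required property holds once $\varepsilon$ is small and $M$ is large. Let $J_0$ be the length of the list.

The coefficient of each term determines its target $O^j$. Multiplying all the coefficients by a small positive constant preserves the property and puts the targets in the range of $g$. Terms with coefficient zero pad the list to any length $J\geq J_0$. Finally, the property persists under small changes of the training set. ∎

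### Proof of Theorem C

i) Suppose that $w^k\to w^*$. The increments in (2) tend to zero. Using the cycles in which $\eta_m$ is bounded away from zero, we get $\nabla E_j(w^*)=0$ for all $j$. So $r_j(w^*)\varphi_j(v_i^*)=0$ for all $i$ and $j$, and (R0) gives $V^*=0$. For the logistic function $\varphi_j>0$, so all the $r_j(w^*)$ vanish, contrary to (R0).

For ii) and iii) we may prescribe $x_{m_0}$ at any index $m_0$, because each update in (2) is surjective. Indeed, $\|\nabla_\omega E_j\|\le C$ and $\|\nabla_VE_j\|\le C\|\omega\|$ everywhere. Given $w'$, the map $w\mapsto w'+\eta\nabla E_j(w)$ sends the compact convex set

$$\{w:\ \|\omega-\omega'\|\le C\eta,\ \ \|V-V'\|\le C\eta(\|\omega'\|+C\eta)\}$$

into itself. By Brouwer's theorem it has a fixed point, which is a preimage of $w'$.

ii) By (R0), $Z$ is not constant. By (R1), there is therefore a closed ball that contains no stationary point. Place $x_{m_0}$ at its center. If $m_0$ is large, the run stays in this ball and converges, whatever the later orders are. The corresponding $w^0$ depends only on the first $m_0$ orders, and under random reshuffling these occur with positive probability.

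iii) Let $B$, $\Psi$, and $Y$ be as in Lemma C1, and let $\Gamma$ be the zero set of $\Psi$ in $B$. Choose an open set $G\supset\Gamma$ whose closure lies in the interior of $B$ and contains no critical point of $\Psi$.

Give all the neurons the same weights $(\omega,v)\in\mathbb R\times G$. Procedure (2) keeps them equal. Since $\Psi_w=\Psi$ when $\omega=0$, formula (3) shows that one cycle changes the common weights by

$$\Delta\omega=-\eta(\Psi(v)+\alpha(v)\omega)+O(\eta\omega^2+\eta^2),\qquad\Delta v=-\eta\omega\nabla\Psi(v)+O(\eta\omega^2+\eta^2),$$

for a smooth function $\alpha$. Let $\lambda_+(v)>0>\lambda_-(v)$ be the roots of $\lambda^2=\alpha\lambda+\|\nabla\Psi\|^2$. They are smooth and bounded away from zero on $\overline G$. The functions $u_\pm=\lambda_\pm(v)\omega+\Psi(v)$ satisfy

$$\Delta u_\pm=-\eta\lambda_\pm u_\pm+O(\eta\omega^2+\eta^2).\tag{14}$$

Let $N=\{(\omega,v):v\in G,\ |u_+|\le\delta,\ |u_-|\le\delta\}$. On $N$ we have $|\omega|+|\Psi(v)|=O(\delta)$. For small $\delta$, therefore, $v$ stays away from $\partial G$ on $N$, and $\nabla\Psi_w(v)\ne0$ there. Choose $m_0$ such that $\eta_m\le\delta^2$ for all $m\ge m_0$. The error term in (14) is then $O(\eta\delta^2)$. For small $\delta$, a cycle that starts in $N$ has the following two properties:

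- if $|u_-|\le\delta/2$, it ends in $N$;
- if $|u_-|\ge\delta/2$, it strictly increases $|u_-|$ and preserves the sign of $u_-$.

Move $v$ along a normal line of $\Gamma$, and put $\omega=-\Psi(v)/\lambda_+(v)$. This gives an arc in $N$ whose endpoints have $u_-=\pm\delta$. Start the run on this arc at index $m_0$. Let $A_\pm$ be the set of starting points for which $|u_-|$ eventually exceeds $\delta/2$, with sign $\pm$ on the first such occasion. These sets are disjoint, and each contains an endpoint.

They are also relatively open. By the second property, a run from $A_+$ has $u_->-\delta/2$ up to its first exceedance. By continuity, so do nearby runs, and they too exceed $\delta/2$ by that index. The same argument applies to $A_-$. Since the arc is connected, some starting point lies in neither set. Its run stays in $N$ and is bounded.

Suppose that this run converges, with common limit $(\omega^*,v^*)$. Condition (H3) holds, so the limit is stationary by Lemma A2. Since $\nabla\Psi_w(v)\ne0$ on $N$, (3) gives $\omega^*=0$ and $v^*\in\Gamma$. So the functions $\Psi$ and $Y_m$ of Lemma A3 are the present $\Psi$ and $Y$. Sum (5) over late windows with $s_{m'}-s_m\ge1$. By Lemma A2 ii),

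$$\pi(v(m'))-\pi(v(m))=(s_{m'}-s_m)\,D\pi(v^*)Y(v^*)+o(1).$$

The left side tends to zero. But $D\pi(v^*)Y(v^*)\ne0$, because $Y(v^*)$ is not parallel to $\nabla\Psi(v^*)$. This contradiction completes the proof. ∎

## V. Conclusion

We have determined the step sizes for which bounded online BP training of a one-hidden-layer logistic or tanh network converges, on almost every sufficiently large training set. The conditions $\eta_m\to0$ and $\sum\eta_m=\infty$ suffice for the network function and the output weights in any order, and for all the weights under random reshuffling. Square summability is needed only to stop the input weights of neurons whose output weights tend to zero. For a fixed order it cannot be weakened.

Several questions remain open. Boundedness is assumed here, as in [1], and the limit is shown to be stationary but not to be a local minimizer. The nonconvergent runs of Theorem C start from specially chosen weights, and we do not know whether (H3) suffices in the fixed order for almost every initial point. Training sets with $J<2(n+1)(p+1)$ and networks with several hidden layers would require a substitute for Lemma A1.
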